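# Learning Holomorphic Operators from Logarithmically Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a holomorphic operator between function spaces can be learned when the training functions are only sparsely observed. Each of the $n$ training pairs consists of $m$ noisy values of the input at random points and one noisy value of the output. The error is measured on fully resolved functions. For every input distribution, known or not, a corrected least-squares estimator has mean squared error $O(n^{-c}+e^{-cm})$. The discretization error is thus exponentially small in $m$, although the inputs have only finite smoothness. With Gaussian measurement errors, algebraic rates in $n$ are possible if and only if $m\gtrsim\log n$. For the standard uniform design and $m/\log n\to\infty$, we find the exact minimax exponent. Unless the outputs are very rough, it has infinitely many phase transitions in $m$, each governed by interactions of a different order. As an example, the Darcy solution operator is learned at an algebraic rate from $O(\log n)$ conductivity readings and one pressure reading per experiment.

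## 1 Introduction

Operator learning aims to recover a map $G_0:\mathcal X\to\mathcal Y$ between function spaces from examples. Finite smoothness of $G_0$ does not give algebraic convergence rates [AMP], but holomorphy does. Reinhardt, Wang and Zech [RWZ] proved this for least-squares neural operators trained on data
$$\big(x_i,\;G_0(x_i)+\text{noise}\big),\qquad i=1,\dots,n.$$
Their mean squared error is of order $n^{-\kappa/(\kappa+1)}$, up to an arbitrarily small loss in the exponent. Here $\kappa$ is determined by the smoothness of inputs and outputs.

In this model every input function is known exactly. An experiment provides only finitely many readings of it. One of the main reasons for learning an operator, rather than a map between grids, is the hope of training on coarse data and predicting at full resolution [Li+]. Available bounds give little support to this hope. For inputs of finite smoothness they contain a discretization term that decays like a power of the number $m$ of sensors and does not decrease with $n$.

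This paper determines how finely the training functions have to be resolved.

### 1.1 Outline and Contributions

We keep the operators and input sets of [RWZ], and replace each training pair by $m$ noisy point values of the input and one noisy point value of the output. The points are drawn at random, afresh for each pair. Precise statements are in Section 2.

**Theorem 1.1 (Informal).** *Let $G_0$ be holomorphic.*

1. *For every input distribution, $G_0$ can be estimated with mean squared error $O(n^{-c}+e^{-cm})$. Neither the input distribution nor the law of the sensor noise has to be known.*
2. *With Gaussian sensor noise, an algebraic rate in $n$ is attainable if and only if $m\gtrsim\log n$.*
3. *For the uniform design of [RWZ], Gaussian sensor noise and $m/\log n\to\infty$, the minimax mean squared error is*
$$n^{o(1)}\,\sup_{k\ge0}\,(nm^k)^{-\beta_k}.$$
*The exponents $\beta_k$ are explicit, and $\beta_0=\kappa/(\kappa+1)$.*

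With $m=(\log n)^2$ sensors, no individual input can be reconstructed to better than logarithmic accuracy. The operator is nevertheless learned to algebraic accuracy, including its action on frequencies that no training example resolves. It is essential that the sensors move: on a common grid the error can be of order $m^{-C}$ for every $n$.

The term with index $k\ge1$ comes from interactions among $k$ unresolved frequencies. For the parameters $r=3/2$, $a=0$, $t\ge1$ of Section 2 and $m=n^{\varkappa}$, the theorem gives the following rates.

| Number of sensors | Minimax rate |
|---|---|
| $\varkappa\ge5/9$ | $n^{-2/3}$, as for exact inputs |
| $4/31\le\varkappa\le5/9$ | $(nm)^{-3/7}$ |
| $4/83\le\varkappa\le4/31$ | $(nm^2)^{-5/13}$ |
| $4/159\le\varkappa\le4/83$ | $(nm^3)^{-7/19}$ |
| $\vdots$ | $\vdots$ |
| $\log n\ll m=n^{o(1)}$ | $n^{-1/3}$ |

The upper bounds rest on two facts. A polynomial of degree at most $m$ in the input can be evaluated without bias from $m$ random sensors, and holomorphy makes degree $O(\log n)$ sufficient.

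The difficulty in the lower bounds is that powers of the output leak information. Even if $G_0$ contains only interactions of order $k$, its square contains interactions of lower order, which the sensors see much better. We show that this leaked information has small entropy and that the remaining information is strongly damped.

Section 3 presents the estimators and the three estimates behind the proofs. Section 4 treats Darcy flow. The proofs are in the appendices.

### 1.2 Existing Results

**Statistical theory for operators.** Hoang, Wang and Zech [HWZ] showed that the rate of [RWZ] is minimax optimal over a somewhat larger holomorphy class. See [AMP] for Lipschitz operators and [BFN] for a survey. These works assume exact inputs. Our term $k=0$ is the exact-input rate, and its lower bound for the present class comes out of the same construction as the other terms. The subject here is the dependence on $m$. Analyses with discretized inputs, such as [LMK, Liu+], include the reconstruction error of a single input as an additive term.

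**Sparse functional data.** Pooling sparse observations across curves is classical for linear and quadratic functional regression [YMW, YM]. Transitions between sparse and dense sampling are known for mean estimation [CY] and functional linear regression [ZYZ]. The contrast between common and independent sensor positions appears in [CY]. These models have a fixed polynomial degree. We know of no earlier counterpart of the logarithmic threshold or of the infinite sequence of transitions.

**Errors in variables.** Gaussian errors in the covariates lead to logarithmic rates for regression functions of finite smoothness [FT]. Unbiased estimation of analytic functions was used to correct such errors in [St]. Closest in spirit to our estimators is the work of Cesa-Bianchi, Shalev-Shwartz and Shamir [CSS]. They learn linear predictors from a few attributes, and kernel predictors from a random number of noisy copies of each input, using products of independent unbiased estimates.

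**Tools.** We use Hoeffding's decomposition [Ho], weighted square summability of polynomial coefficients as in [BCM], and random sign tensors of Kahane–Salem–Zygmund type [Ka]. Moment matching goes back to [LNS], and Proposition 2.5(i) adapts the obstruction for binomial mixtures in [TKV].

### 1.3 Notation

Let $U=[-1,1]^{\mathbb N}$. For functions on $U$, the norm $\|\cdot\|$ is the $L^2$ norm for the uniform product measure. Multi-indices $\nu,\mu$ are finitely supported, $|\nu|=\sum_j\nu_j$, and $\nu\ge\mu$ is meant componentwise.

The orthonormal Legendre polynomials are $L_p$, so $|L_p|\le\sqrt{2p+1}$ on $[-1,1]$. We put $L_\nu(\mathbf y)=\prod_jL_{\nu_j}(y_j)$ and write $h_\nu$ for the Legendre coefficients of $h$. Finally, $(m)_k=m(m-1)\cdots(m-k+1)$. Constants $c,C>0$ may depend on the fixed model parameters, but never on $n$ or $m$.

## 2 Regression with Sparsely Observed Functions

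### 2.1 Problem Formulation

Let $(\xi_j)_{j\ge1}$ be the real trigonometric orthonormal basis of $L^2(\mathbb T^d)$, ordered by increasing frequency. Then $\xi_1=1$ and $|\xi_j|\le B:=2^{d/2}$. Let $\mathsf H^\alpha$ be the space with squared norm $\sum_jj^{2\alpha}|\langle\cdot,\xi_j\rangle|^2$. It is the Sobolev space $H^{\alpha d}(\mathbb T^d)$ with an equivalent norm.

Fix $a\ge0$, $r>1$ and $t,R,\rho,M,\sigma,\delta>0$. Put
$$\mathcal X=\mathsf H^a,\qquad\mathcal Y=L^2(\mathbb T^d),\qquad s=r-\tfrac12,\qquad b=r+a .$$

**Inputs.** The input set is
$$K=\Big\{x(\mathbf y)=R\sum_{j\ge1}j^{-b}y_j\xi_j:\ \mathbf y\in U\Big\}.$$
In the orthonormal basis $\psi_j=j^{-a}\xi_j$ of $\mathcal X$, this is the cube with half-sides $Rj^{-r}$. Since $b>1$, it is bounded in $C(\mathbb T^d)$. We identify $x(\mathbf y)$ with $\mathbf y$. The *uniform design* $\gamma_0$ is the law of $x(\mathbf y)$ for uniform $\mathbf y$.

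**Operators.** Let $O=\{z\in\mathcal X_{\mathbb C}:\operatorname{dist}(z,K)<\rho\}$. The class $\mathcal H$ consists of all holomorphic maps $G:O\to\mathcal Y_{\mathbb C}$ with
$$G(K)\subset\mathcal Y,\qquad \sup_{z\in O}\|G(z)\|_{\mathsf H^t}\le M .$$
As $K$ is compact, this is [RWZ, Assumption 2] for the present bases, with its constants fixed.

**Data.** Let $x_1,\dots,x_n$ be drawn from a distribution $\gamma$ on $K$. They are not observed. We observe independent uniform points $\theta_{i0},\dots,\theta_{im}\in\mathbb T^d$, independent of $x_i$, and the readings
$$u_{ip}=x_i(\theta_{ip})+\eta_{ip}\quad(p=1,\dots,m),\qquad v_i=G_0(x_i)(\theta_{i0})+\sigma\varepsilon_i .\tag{2.1}$$
The $n$ samples are i.i.d., and $\varepsilon_i$ is standard normal and independent of everything else. We use a jointly measurable version of $(x,\theta)\mapsto G_0(x)(\theta)$.

*General sensor noise.* Given $x_i$, the pairs $(\theta_{ip},\eta_{ip})$, $1\le p\le m$, are i.i.d. and independent of $\theta_{i0}$, with
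$$\mathbb E[\eta_{ip}\mid x_i,\theta_{ip}]=0,\qquad\mathbb E[\eta_{ip}^2\mid x_i,\theta_{ip}]\le\delta^2 .$$
This includes exact readings and unbiased quantization.

*Gaussian sensor noise.* This is the special case where the $\eta_{ip}$ are $\mathcal N(0,\delta^2)$ and independent of everything else.

For the design $\gamma_0$ and Gaussian sensor noise, define the minimax risk over all estimators,
$$\mathcal R_{n,m}=\inf_{\hat G}\sup_{G_0\in\mathcal H}\mathbb E_{G_0}\|\hat G-G_0\|^2_{L^2(\gamma_0;\mathcal Y)} .$$

### 2.2 Main Results

Set $\kappa=2\min\{s,t\}$ and $\alpha_0=1/\kappa$. For $k\ge1$ set
$$\alpha_k=\max\Big\{\frac{k(2b+1)}{2sk+1},\ \frac{k(2b+1)+1}{2sk+2t}\Big\}.\tag{2.2}$$
Define
$$\beta_k=\frac1{1+\alpha_k},\qquad\Delta_{n,m}=\sup_{k\ge0}\,(nm^k)^{-\beta_k}.$$

**Theorem 2.1 (Minimax rate).** *For every $\tau>0$ there are $A,C>0$ such that, for all $n\ge2$ and $m\ge A\log n$,*
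$$C^{-1}n^{-\tau}\Delta_{n,m}\le\mathcal R_{n,m}\le Cn^{\tau}\Delta_{n,m}.$$
*The lower bound holds for all $m\ge1$. The upper bound is attained by the estimator (3.3), and holds under general sensor noise.*

**Remark 2.2 (Phase transitions).** As $k\to\infty$,
$$\beta_k\to\beta_\infty:=\frac{2s}{2s+2b+1},\qquad\text{and}\qquad\inf_{k\ge0}\beta_k=\min\Big\{\frac{2t}{2t+1},\beta_\infty\Big\}.\tag{2.3}$$
Indeed, the first ratio in (2.2) is below $(2b+1)/(2s)$, and the second lies between this number and $1/(2t)$.

If $2t/(2t+1)\le\beta_\infty$, then $\Delta_{n,m}=n^{-\beta_0}$, and logarithmically many sensors are as good as exact inputs. Otherwise $\beta_k>\beta_\infty$ for all $k$. For $m=n^\varkappa$ the exponent is $\min_k(1+k\varkappa)\beta_k$, and the minimizing $k$ tends to infinity as $\varkappa\downarrow0$. There are then infinitely many phases.

The next result needs no knowledge of the design, and allows any regression class of holomorphic operators.

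**Theorem 2.3 (Oracle inequality for arbitrary designs).** *There are $c,C>0$ such that the following holds for all $n,m\ge1$. Let $\gamma$ be any distribution on $K$, let $G_0:K\to\mathcal Y$ be measurable with $\|G_0(x)\|_{\mathcal Y}\le M$, and let $\emptyset\ne\mathbf G\subset\mathcal H$. Under general sensor noise, the corrected least-squares estimator of Section 3.3 satisfies*
$$\mathbb E\|\hat G-G_0\|^2_{L^2(\gamma)}\le\inf_{G\in\mathbf G}\|G-G_0\|^2_{L^2(\gamma)}+C\big(n^{-c}+e^{-cm}\big).$$
*The estimator depends neither on $\gamma$ nor on the law of the sensor noise.*

**Theorem 2.4 (Logarithmically many sensors are necessary).** *For every $\beta>0$ there is $c>0$ such that $\mathcal R_{n,m}\ge n^{-\beta}/4$ for all large $n$ and all $m\le c\log n$.*

By Theorems 2.3 and 2.4, $\mathcal R_{n,m_n}=O(n^{-\beta})$ for some $\beta>0$ if and only if $\liminf m_n/\log n>0$. The final result describes errors that no amount of data removes.

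**Proposition 2.5 (Error floors).** *In each of the following cases there are a design $\gamma$ on $K$ and operators $G_\pm\in\mathcal H$ that generate the same law of the data, with $\|G_+-G_-\|^2_{L^2(\gamma)}$ at least*

*(i) $e^{-Cm}$, for a suitable general sensor noise;*

*(ii) $e^{-Cm\log(2m)}$, for exact readings;*

*(iii) $cm^{-2s}$, for exact readings at any $m$ fixed positions shared by all inputs.*

**Remark 2.6 (Outputs in white noise).** Suppose the whole output is observed in white noise of level $\sigma$, as in [RWZ]. All upper bounds remain valid: in (3.2), replace $v_i\xi_l(\theta_{i0})$ by the observed $l$-th coefficient. Theorem 2.4 and Proposition 2.5 also remain valid, since they use outputs proportional to $\xi_1$. For $t\ge1$ so does the lower bound in Theorem 2.1. The first ratio in (2.2) is then the larger one, and Appendix B.2 is needed only with $J'=1$.

## 3 Estimators and Key Estimates

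### 3.1 Unbiased Evaluation of Polynomials

Consider one sample and drop the index $i$. Sensor $p$ gives the estimate
$$Z_p=\big(R^{-1}j^b\,u_p\,\xi_j(\theta_p)\big)_{j\ge1}$$
of the whole sequence $\mathbf y$.

Let $P$ be a polynomial of degree at most $m$ in finitely many variables. By polarization, there is a unique symmetric function of $m$ vector arguments that is affine in each argument and equals $P$ on the diagonal. Let $\widehat P$ be its value at $(Z_1,\dots,Z_m)$. Explicitly, $\widehat{\mathbf y^\mu}$ is $\mu!/(m)_{|\mu|}$ times the coefficient of $\mathbf z^\mu$ in $\prod_p(1+Z_p\cdot\mathbf z)$.

Put $C_0=\max\{1,R^{-2}(\sup_{x\in K}\|x\|_\infty^2+\delta^2)\}$.

**Lemma 3.1.** *Under general sensor noise, for $|\nu|\le m$ and $\zeta\in(0,1]$, we have $\mathbb E[\widehat L_\nu\mid x]=L_\nu(\mathbf y)$ and*
$$\mathbb E[\widehat L_\nu^{\,2}\mid x]\le e^{3|\nu|\sqrt\zeta}\prod_j(2\nu_j+1)^2\max\Big\{1,\frac{eC_0\nu_jj^{2b}}{\zeta^2m}\Big\}^{\nu_j}.$$

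Thus each unresolved frequency $j$ multiplies the variance by about $j^{2b}/m$, while resolved frequencies are almost free.

### 3.2 Legendre Coefficients

Fix $s'\in(1/2,s)$ and choose $J_0\ge9$ with
$$R^2\sum_{j>J_0}j^{2s'-2r}\le\rho^2/4.\tag{3.1}$$
Split $\nu=\nu'+\nu''$ into its parts supported on $j\le J_0$ and on $j>J_0$. Define
$$w_\nu=\prod_{j>J_0}j^{\nu_j},\qquad\bar w_\nu=\prod_{j\ge1}(j+1)^{\nu_j},\qquad j_\nu=\max\big(\{1\}\cup\operatorname{supp}\nu''\big).$$
For $G\in\mathcal H$, let $G_\nu\in\mathcal Y$ be its Legendre coefficients, and put $c_{\nu,l}=c_{\nu,l}(G)=\langle G_\nu,\xi_l\rangle$.

**Lemma 3.2.** *There are $c,C,q_0>0$ such that every $G\in\mathcal H$ satisfies*

*(i) $\sum_{\nu,l}w_\nu^{2s'}l^{2t}c_{\nu,l}^2\le M^2$;*

*(ii) $\sum_\nu j_\nu w_\nu^{2s'}c_{\nu,l}^2\le Cl^{-2t}$ for every $l$;*

*(iii) $\sum_{|\nu'|>p}\|G_\nu\|_{\mathcal Y}^2\le Ce^{-cp}$ for every $p\ge0$;*

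*(iv) $\sum_\nu\bar w_\nu^{\,q_0}\|L_\nu\|_\infty\|G_\nu\|_{\mathcal Y}\le C$.*

The factor $j_\nu$ in (ii) is gained only once, however many variables interact. This is why the exponents $\beta_k$ depend on $k$.

### 3.3 The Estimators

Both estimators use the statistics
$$\hat a_\nu=\frac1n\sum_{i=1}^n\widehat L_{\nu,i},\qquad\hat c_{\nu,l}=\frac1n\sum_{i=1}^n\widehat L_{\nu,i}\,v_i\,\xi_l(\theta_{i0}).\tag{3.2}$$

**Projection estimator.** Let $W_{\nu,l}=w_\nu^{2s'}l^{2t}\max\{1,j_\nu/l\}$. For a degree $D\asymp\log n$ and a threshold $\Delta$, both specified in Appendix B.1, put
$$\hat G=\sum_{(\nu,l)\in\Lambda}\hat c_{\nu,l}L_\nu\,\xi_l,\qquad\Lambda=\{(\nu,l):|\nu|\le D,\ W_{\nu,l}\le1/\Delta\}.\tag{3.3}$$
To compute $\widehat L_\nu$, one multiplies out the product in Section 3.1, keeping only the at most $2^{|\nu|}$ powers $\mu\le\nu$. The total cost is polynomial in $n$ and $m$.

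**Corrected least squares.** For $G\in\mathcal H$ let $F_G(x)=\|G(x)\|_{\mathcal Y}^2$. With $N$ specified in Appendix B.3, define
$$\hat I(G)=\sum_{\bar w_\nu\le N}\Big((F_G)_\nu\,\hat a_\nu-2\sum_{l\le N}c_{\nu,l}(G)\,\hat c_{\nu,l}\Big).\tag{3.4}$$
The Legendre coefficients refer to the uniform measure, whatever the true design is. The estimator is any measurable $\hat G\in\mathbf G$ with $\hat I(\hat G)\le\inf_{\mathbf G}\hat I+1/n$. One exists because $\hat I$ depends continuously on finitely many coefficients, so the infimum can be taken over a fixed countable subclass.

### 3.4 What the Sensors Cannot See

Assume the uniform design and Gaussian sensor noise. For a finite set $I\subset\mathbb N$, let $\mathcal S_I$ be the $\sigma$-field generated by $(\theta_p,u_p)_{1\le p\le m}$ and $(y_j)_{j\notin I}$. Put
$$\lambda_J=(BR/\delta)^2\,m\,J^{-2b}.$$

**Lemma 3.3.** *(i) Let $I=\{J\}$, and let $f$ be a polynomial in $y_J$ that is orthogonal to all polynomials of degree less than $p$. Then*
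$$\mathbb E\big[\mathbb E[f\mid\mathcal S_I]^2\big]\le\frac{\lambda_J^p}{p!}\|f\|^2 .$$

*(ii) Let $I=\{J+1,\dots,(k+1)J\}$ and $S_0\subset I$. Let $f$ be a linear combination of polynomials $L_\nu$ with $\operatorname{supp}\nu\subset I$, $|\operatorname{supp}\nu|\ge k$ and $\{j:\nu_j\text{ odd}\}=S_0$. Then*
$$\mathbb E\big[\mathbb E[f\mid\mathcal S_I]^2\big]\le C_k\min\{1,\lambda_J\}^k\|f\|^2 .$$

Part (ii) is the converse of Lemma 3.1: each of $k$ unresolved frequencies loses a factor of about $J^{2b}/m$ in information.

## 4 Application: Parametric Darcy Flow

Let $\mathfrak s>3d/2$ and $b=\mathfrak s/d$. Let $f\in H^{-1}(\mathbb T^d)$ have mean zero, and let $\bar x\in L^\infty(\mathbb T^d)$ satisfy $\bar x+x\ge x_{\min}>0$ for all $x\in K$. Define $G_0(x)$ as the mean-zero solution $\mathsf p$ of
$$-\nabla\cdot\big((\bar x+x)\nabla\mathsf p\big)=f\quad\text{on }\mathbb T^d .$$

**Corollary 4.1.** *For the uniform design, general sensor noise and every $\tau>0$, there are $A,C$ such that, for $m\ge A\log n$, the estimator (3.3) satisfies*
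$$\mathbb E\|\hat G-G_0\|^2_{L^2(\gamma_0)}\le C\,n^{-\min\left\{\frac2{d+2},\ \frac{2\mathfrak s-2d}{4\mathfrak s-d}\right\}+\tau}.$$
*For every design on $K$, corrected least squares over $\mathcal H$ has risk $O(n^{-c}+e^{-cm})$.*

*Proof.* Take $a\in(1/2,b-1)$ and $r=b-a>1$. Then $\mathcal X$ embeds into $L^\infty$, so $\operatorname{Re}(\bar x+z)\ge x_{\min}/2$ on $O$ for small $\rho$. By the Lax–Milgram lemma and the holomorphy of operator inversion, $G_0$ is bounded and holomorphic from $O$ to $H^1=\mathsf H^{1/d}$. Hence $G_0\in\mathcal H$ with $t=1/d$. Apply Theorem 2.1 and (2.3) with $a$ close to $1/2$, so that $s$ is close to $b-1$. The last claim is Theorem 2.3. ∎

## 5 Conclusions

For holomorphic operators, the resolution of the training data can be exponentially coarser than the resolution at which the operator is learned, provided the sensors move between experiments. The critical number of sensors is of order $\log n$. Above it, the minimax exponent results from a competition between interactions of all orders.

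Our exact exponent concerns the known uniform design and fixed positive noise levels. For unknown designs we obtain an algebraic rate and the sharp order of the threshold, but not the optimal exponent. The exponents for noiseless data, and in general for white noise outputs with $t<1$, are also not determined here.

## Appendix A. Proofs of Section 3

### A.1 Auxiliary Lemmas

**Lemma A.1.** *If $h$ has bounded continuous derivatives in the variables of $\operatorname{supp}\mu$, then*
$$\sum_{\nu\ge\mu}h_\nu^2\le\|\partial^\mu h/\mu!\|^2 .$$

*Proof.* The polynomials $L_p^{(q)}$, $p\ge q$, are orthogonal for the weight $(1-y^2)^q\,dy/2$, with squared norms $\Gamma_{p,q}=(p+q)!/(p-q)!$. By integration by parts, the weighted inner product of $h^{(q)}$ with $L_p^{(q)}$ is $\Gamma_{p,q}h_p$. Bessel's inequality in the tensor product gives
$$\sum_{\nu\ge\mu}h_\nu^2\prod_j\Gamma_{\nu_j,\mu_j}\le\|\partial^\mu h\|^2 .$$
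Finally, $\Gamma_{p,q}\ge(2q)!\ge(q!)^2$. ∎

**Lemma A.2.** *Let $|X|,|X'|\le A_0\le1$, let $\varepsilon$ be an independent standard normal variable, and let $Q\in\mathbb N$. Then*
$$\mathrm{KL}(X+\sigma\varepsilon\,\|\,X'+\sigma\varepsilon)\le C_{Q,\sigma}\Big(\sum_{q=1}^{Q-1}(\mathbb EX^q-\mathbb EX'^q)^2+A_0^{2Q}\Big).$$

*Proof.* Let $\varphi$ be the density of $\sigma\varepsilon$. The two densities are $\mathbb E\varphi(v-X)$ and $\mathbb E\varphi(v-X')$. Put
$$\varphi_+(v)=\max_{q\le Q,\,|z|\le1}|\varphi^{(q)}(v-z)|,\qquad\varphi_-(v)=\min_{|z|\le1}\varphi(v-z).$$
By Taylor's formula, the densities differ by at most $\varphi_+(v)\big(\sum_{q<Q}|\mathbb EX^q-\mathbb EX'^q|+2A_0^Q\big)$. Both are at least $\varphi_-(v)$. Now use $\mathrm{KL}\le\chi^2$ and $\int\varphi_+^2/\varphi_-<\infty$. ∎

### A.2 Proof of Lemma 3.1

Condition on $x$. The $Z_p$ are i.i.d. with mean $\mathbf y$. For finitely supported $\mathbf z$, orthonormality of the $\xi_j$ gives
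$$\mathbb E(Z_p\cdot\mathbf z)^2\le C_0\int\Big(\sum_jz_jj^b\xi_j\Big)^2=C_0\sum_jj^{2b}z_j^2 .\tag{A.1}$$
We have
$$\widehat P=\sum_{S\subset\{1,\dots,m\}}\frac1{(m)_{|S|}}D^{|S|}P(\mathbf y)\big[(Z_p-\mathbf y)_{p\in S}\big].$$
Indeed, the right side is symmetric and affine in each $Z_p$, and it equals $P$ on the diagonal by Taylor's formula.

The summands are orthogonal, and those with $S\ne\emptyset$ are centered. This proves unbiasedness. Applying (A.1) in each argument of $D^kP(\mathbf y)$ gives
$$\mathbb E\widehat P^{\,2}\le\sum_k\frac{C_0^k}{k!\,(m)_k}\sum_{j_1,\dots,j_k}(j_1\cdots j_k)^{2b}|\partial_{j_1}\cdots\partial_{j_k}P(\mathbf y)|^2\le\sum_\mu\frac{\vartheta^\mu}{\mu!}|\partial^\mu P(\mathbf y)|^2 ,$$
where $\vartheta_j=eC_0j^{2b}/m$. Here we used $(m)_k\ge(m/e)^k$ for $k\le m$.

For $P=L_\nu$ the last sum factorizes over $j$. The $\zeta$-neighborhood of $[-1,1]$ lies in the Bernstein ellipse with parameter $\exp(\operatorname{arcosh}(1+\zeta))\le e^{\sqrt{2\zeta}}$. Bernstein's growth inequality and Cauchy's estimate therefore give
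$$|L_p^{(q)}|\le q!\,\zeta^{-q}\sqrt{2p+1}\,e^{p\sqrt{2\zeta}}\quad\text{on }[-1,1].$$
With $p=\nu_j$ and $q!\le p^q$, the $j$-th factor is at most
$$(2p+1)e^{3p\sqrt\zeta}\sum_{q=0}^p\Big(\frac{p\vartheta_j}{\zeta^2}\Big)^q\le(2p+1)^2e^{3p\sqrt\zeta}\max\Big\{1,\frac{p\vartheta_j}{\zeta^2}\Big\}^p .\qquad∎$$

### A.3 Proof of Lemma 3.2

Let $g_l(\mathbf y)=\langle G(x(\mathbf y)),\xi_l\rangle$. For $\mu$ supported on $j>J_0$, put $T_{\mu,l}=\partial^\mu g_l/\mu!$. Lemma A.1 gives
$$\sum_{\nu:\,\nu''=\mu}c_{\nu,l}^2\le\|T_{\mu,l}\|^2.\tag{A.2}$$

**(i)** Fix $\mathbf y\in U$. Move finitely many coordinates $j>J_0$ along the circles of radius $j^{s'}$ centered at $y_j$. By (3.1), the corresponding polydisc stays within distance $\rho/2$ of $K$. Parseval's identity on the product of the circles, followed by monotone convergence, yields
$$\sum_{\mu,l}w_\mu^{2s'}l^{2t}|T_{\mu,l}(\mathbf y)|^2\le M^2 .$$
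Integrate over $\mathbf y$ and use (A.2).

**(ii)** The function $\langle G,\xi_l\rangle$ is bounded by $Ml^{-t}$ on $O$. By Cauchy's estimate, its gradient in $\mathcal X_{\mathbb C}$ has norm at most $2Ml^{-t}/\rho$ within distance $\rho/2$ of $K$. Thus $\sum_jj^{2r}|\partial_jg_l|^2\le Cl^{-2t}$ there. Parseval's identity for the functions $\partial_jg_l$ on the same circles gives
$$\sum_\mu\sum_{j>J_0}j^{2r-2s'}\mu_j^2\,w_\mu^{2s'}|T_{\mu,l}(\mathbf y)|^2\le Cl^{-2t}.$$
For $\mu\neq0$, keep only $j=j_\mu$ and note that $2r-2s'>1$. Then integrate and use (A.2). The terms with $\nu''=0$ are covered by (i).

**(iii)** As a function of one coordinate, $G$ is holomorphic and bounded by $M$ on the $\rho/R$-neighborhood of $[-1,1]$. Bernstein's approximation theorem gives $\sum_{\nu_j>p}\|G_\nu\|_{\mathcal Y}^2\le Ce^{-cp}$. If $|\nu'|>p$, then $\nu_j>p/J_0$ for some $j\le J_0$.

**(iv)** By (i), (iii) and Hölder's inequality, there are $s''>1/2$ and $c'>0$ with
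$$\sum_\nu w_\nu^{2s''}e^{c'|\nu'|}\|G_\nu\|_{\mathcal Y}^2\le C .$$
By Cauchy–Schwarz, it suffices that $\prod_j\sum_{p\ge0}(2p+1)z_j^p<\infty$, where
$$z_j=(j+1)^{2q_0}e^{-c'}\quad(j\le J_0),\qquad z_j=(j+1)^{2q_0}j^{-2s''}\quad(j>J_0).$$
For small $q_0$, all $z_j$ are less than one and $\sum_jz_j<\infty$. ∎

### A.4 Proof of Lemma 3.3

Write $\lambda=\lambda_J$. Condition on the sensor positions and on the coordinates outside $I$. After subtracting the known part and dividing by $\delta$, the readings are
$$\mathbf u=\sum_{j\in I}y_j\Phi_j+\mathcal N(0,\mathrm{Id}_m),\qquad\Phi_j=\delta^{-1}Rj^{-b}\big(\xi_j(\theta_p)\big)_{p=1}^m .$$
In particular, $|\Phi_j|^2\le\lambda$.

Let $g(\mathbf u)=\mathbb E[f\mid\mathbf u]$, which is bounded, and let $h(\mathbf y)=\mathbb E[g(\mathbf u)\mid\mathbf y]$. Then
$$\mathbb Eg^2=\mathbb E[fh]\le\|f\|\Big(\sum_{\nu:\,f_\nu\ne0}h_\nu^2\Big)^{1/2}.\tag{A.3}$$
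Let $T_q(\mathbf y)$ be the tensor of $q$-th derivatives of the Gaussian convolution of $g$, evaluated at $\sum_jy_j\Phi_j$. Its entries are the inner products of $g$ with Hermite polynomials of the noise. The chain rule and Bessel's inequality give
$$\partial^\mu h=\Big\langle T_{|\mu|},\bigotimes_j\Phi_j^{\otimes\mu_j}\Big\rangle,\qquad|T_q(\mathbf y)|_{\rm HS}^2\le q!\;\mathbb E[g^2\mid\mathbf y].\tag{A.4}$$

**(i)** By Lemma A.1 and (A.4), the sum in (A.3) is at most $(\lambda^p/p!)\,\mathbb Eg^2$. This proves the claim.

**(ii)** Conditional expectation is a contraction, so we may assume $\lambda\le1$.

For $j\ne j'$, the product $\langle\Phi_j,\Phi_{j'}\rangle$ is a sum of $m$ independent centered variables bounded by $\lambda/m$. By Hoeffding's inequality, all these products satisfy $\langle\Phi_j,\Phi_{j'}\rangle^2\le\lambda^2J/m$ outside an event of probability at most $2(kJ)^2e^{-J/2}$. This probability is at most $C_k\lambda^k$, because $\lambda\ge cJ^{-2b}$. On the exceptional event we use $\mathbb Eg^2\le\|f\|^2$.

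Outside that event, the Gram matrix $(\langle\Phi_j,\Phi_{j'}\rangle^2)$ of the tensors $\Phi_j^{\otimes2}$ has row sums at most
$$\lambda^2+kJ^2\lambda^2/m\le C_k\lambda,$$
since $b>1$. Its operator norm obeys the same bound.

Fix $S_1\subset S_0$ of size $k_1=\min\{k,|S_0|\}$. Every $\nu$ with $f_\nu\ne0$ satisfies
$$\nu\ge\mu_S:=\mathbf 1_{S_1}+2\cdot\mathbf 1_S$$
for some $S\subset I\setminus S_0$ of size $k-k_1$. In (A.4), order the factors so that those from $S_1$ come first. The tensors belonging to the multi-indices $\mu_S$ then have a Gram matrix of norm at most $\lambda^{k_1}(C_k\lambda)^{k-k_1}$. Hence Lemma A.1 gives
$$\sum_{\nu:\,f_\nu\ne0}h_\nu^2\le\sum_S\|\partial^{\mu_S}h\|^2\le(2k)!\,\lambda^{k_1}(C_k\lambda)^{k-k_1}\,\mathbb Eg^2 .$$
Insert this into (A.3) and average over the sensor positions. ∎

## Appendix B. Proofs of Section 2

We first reduce the supremum in $\Delta_{n,m}$ to a finite maximum. For every $\tau>0$ there is $k_0$ such that, for all real $n,m\ge1$,
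$$\Delta_{n,m}\le n^\tau\max_{0\le k\le k_0}(nm^k)^{-\beta_k}.\tag{B.1}$$
To see this, choose $k_1$ with $|\beta_k-\beta_{k_1}|\le\tau$ for all $k\ge k_1$. Then choose $k_0\ge k_1$ with $k\beta_k\ge k_1\beta_{k_1}$ for all $k>k_0$. Each term with $k>k_0$ is at most $n^\tau$ times the term $k_1$.

We also use bump functions. If $J'$ is the $d$-th power of an integer, there are orthonormal $\phi_1,\dots,\phi_{J'}\in L^2(\mathbb T^d)$ with disjoint supports such that
$$\|\phi_l\|_\infty\le C\sqrt{J'},\qquad\Big\|\sum_lz_l\phi_l\Big\|_{\mathsf H^\alpha}\le C_\alpha J'^{\,\alpha}|\mathbf z|_2 .\tag{B.2}$$
Take translates of one rescaled smooth bump. The second bound is immediate for integer Sobolev orders and follows in general by interpolation. For $J'=1$ we take $\phi_1=\xi_1$.

### B.1 Proof of Theorem 2.1: Upper Bound

**Parameters.** Let $0<\tau<s-1/2$ and $s'=s-\tau$. The constant implied in an exponent $O(\tau)$ depends only on $r,a,t$.

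Let $D=\lceil C_1\log n\rceil$, with $C_1$ fixed in the bias estimate below. Choose a constant $\zeta\in(0,1]$ with $3D\sqrt\zeta\le\tau\log n$ for all $n\ge2$. Put
$$\tilde m=\frac{\zeta^2m}{eC_0D},\qquad\Delta=\Delta_{n,\tilde m}.$$
Choose $A$ so large that $m\ge A\log n$ implies $\tilde m\ge J_0^{2b}$. Then $m\ge D$ and $1/n\le\Delta\le1$. Moreover,
$$w_\nu^{2s'}l^{2t}\le1/\Delta\quad\Longrightarrow\quad w_\nu\le n,\quad|\nu''|\le\log n,\quad l\le n^{1/(2t)}.\tag{B.3}$$

Given $x_i$, the factors $\widehat L_{\nu,i}$ and $v_i\xi_l(\theta_{i0})$ are independent. The second has mean $\langle G_0(x_i),\xi_l\rangle$ and second moment at most $B^2(M^2+\sigma^2)$. Hence $\hat c_{\nu,l}$ is unbiased for $c_{\nu,l}=c_{\nu,l}(G_0)$, and the risk equals
$$\sum_{(\nu,l)\notin\Lambda}c_{\nu,l}^2+\sum_{(\nu,l)\in\Lambda}\operatorname{Var}\hat c_{\nu,l}.$$

**Bias.** There are three kinds of omitted indices.

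- Those with $w_\nu^{2s'}l^{2t}>1/\Delta$ contribute at most $M^2\Delta$, by Lemma 3.2(i).
- The other indices with $W_{\nu,l}>1/\Delta$ satisfy $j_\nu w_\nu^{2s'}l^{2t-1}>1/\Delta$. By Lemma 3.2(ii) and (B.3), they contribute at most $C\Delta\sum_{l\le n^{1/(2t)}}l^{-1}\le C\Delta\log n$.
- The remaining ones have $|\nu'|>D-\log n$. By Lemma 3.2(iii), they contribute at most $C/n$ if $C_1$ is large.

The squared bias is therefore at most $C\Delta\log n$.

**Variance.** Define
$$\Xi_{\nu,l}=l\,w_\nu\prod_{j>J_0}\max\{1,j^{2b}/\tilde m\}^{\nu_j}.$$
We apply Lemma 3.1, using $(2p+1)^2\le9^p$ for the coordinates $j>J_0$. There are at most $(D+1)^{J_0}$ choices of $\nu'$. Thus
$$\sum_\Lambda\operatorname{Var}\hat c_{\nu,l}\le Cn^{\tau-1}(2D+1)^{3J_0}\,\max_\Lambda\Xi_{\nu,l}\sum_{\nu'',\,l}\frac{9^{|\nu''|}}{l\,w_\nu},$$
where the last sum is restricted as in (B.3). That sum is at most $Cn^{O(\tau)}$, because
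$$\sum_{\nu'',\,l}9^{|\nu''|}(l\,w_\nu)^{-1-\tau}=\sum_ll^{-1-\tau}\prod_{j>J_0}(1-9j^{-1-\tau})^{-1}<\infty .$$

It remains to bound $\Xi_{\nu,l}$ on $\Lambda$. Let $k$ be the number of indices $j$ with $j^{2b}>\tilde m$, counted with multiplicity $\nu_j$. Let $H$ be their geometric mean, with $H=1$ if $k=0$. Then $H\le j_\nu$. Write
$$w_\nu=H^kw_0,\qquad l_1=\min\{l,H\},\qquad l=l_1l_2,\qquad H=l_1H_2 .$$
All these factors are at least one, and $H_2\le\max\{1,j_\nu/l\}$. We obtain
$$\Xi_{\nu,l}=\tilde m^{-k}\;l_1^{k(2b+1)+1}\,H_2^{k(2b+1)}\,w_0\,l_2,$$
$$l_1^{2sk+2t}\,H_2^{2sk+1}\,w_0^{2s}\,l_2^{2t}=w_\nu^{2s}l^{2t}H_2\le n^{2\tau}/\Delta .$$
Comparing the exponents of the four factors gives $\Xi_{\nu,l}\le\tilde m^{-k}(n^{2\tau}/\Delta)^{\max\{\alpha_k,\alpha_0\}}$.

By the definition of $\Delta$, we have $\tilde m^{-k}\Delta^{-\alpha_k}\le n\Delta$ for every $k\ge0$. Since $\tilde m\ge1$ and the $\alpha_k$ are bounded, it follows that $\Xi_{\nu,l}\le n^{1+O(\tau)}\Delta$.

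The risk is thus at most $Cn^{O(\tau)}\Delta_{n,\tilde m}$. By (B.1) and $1\le m/\tilde m\le C\log n$, this is at most $Cn^{O(\tau)}\Delta_{n,m}$. As $\tau$ is arbitrary, the upper bound follows. ∎

### B.2 Proof of Theorem 2.1: Lower Bound

Fix $k\ge1$. Constants in this proof may depend on $k$. Let $J$ be a large $d$-th power, let $J'\in\{1,J\}$, and put $N=J'J^k$. Split $I=\{J+1,\dots,(k+1)J\}$ into blocks $I_1,\dots,I_k$ of size $J$.

**Step 1: the hypotheses.** A sign array $\omega$ indexed by $\{1,\dots,J'\}\times I_1\times\dots\times I_k$ defines a $(k+1)$-linear form on Euclidean spaces. For uniform $\omega$, its value at fixed real unit vectors is a Rademacher sum of variance one.

Take a union bound over $1/(2k+2)$-nets of the unit spheres, which have $e^{O(J)}$ points. It shows that the set $\Omega$ of arrays with norm at most $C\sqrt J$ has $|\Omega|\ge2^{N-1}$. Passing to complex arguments changes only the constant.

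For $\omega\in\Omega$ define
$$f_{\omega,l}(\mathbf y)=\sum_{j_1\in I_1,\dots,j_k\in I_k}\omega_{l,j_1,\dots,j_k}\,y_{j_1}\cdots y_{j_k},$$
$$G_\omega=h\sum_{l\le J'}f_{\omega,l}\,\phi_l,\qquad h=c_0J'^{-t}J^{-1/2-rk}.$$
On $O$, each block of the coordinates $\mathbf y$ has Euclidean norm at most $CJ^r$. By (B.2), $G_\omega\in\mathcal H$ if $c_0$ is small. On $K$ each block has norm at most $\sqrt J$, so
$$|G_\omega(x)(\theta)|\le CJ'^{1/2-t}J^{-sk}\le A_0:=CJ^{1/2-s},$$
and $A_0\le1$ for large $J$. Finally,
$$\|G_\omega\|^2_{L^2(\gamma_0)}=3^{-k}h^2N\asymp\mathcal E:=J'^{1-2t}J^{-1-2sk}.$$

**Step 2: the leaked information.** Put $\lambda=\min\{1,\lambda_J\}$, so that $\lambda\ge cJ^{-2b}$. Since $s>1/2$, there is $Q$, independent of $J,n,m$, with $A_0^{2Q}\le C\lambda^k\mathcal E$.

Let $\mathsf T(\omega)$ be the list of all moments $\mathbb E[f_{\omega,l}(\mathbf y)^q\,\mathbf y^\nu]$ with
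$$l\le J',\qquad1\le q<Q,\qquad\operatorname{supp}\nu\subset I,\qquad|\operatorname{supp}\nu|<k,\qquad|\nu|\le kQ .$$
The list has at most $CJ'J^{k-1}$ entries. Each is a rational number of modulus at most $J^{kQ}$, whose denominator divides an integer depending only on $k$ and $Q$. For $\omega$ uniform on $\Omega$, the Shannon entropy therefore satisfies
$$\mathrm H(\mathsf T)\le CN\,\frac{\log J}{J}.\tag{B.4}$$

The list determines every Legendre coefficient of $f_{\omega,l}^q$ whose index has support of size less than $k$. Let $F_{\omega,l,q}$ be the sum of the remaining terms in the Legendre expansion of $f_{\omega,l}^q$.

**Step 3: the remaining information.** For $\mathbf e\in\{\pm1\}^I$, multiply $\omega_{l,j_1,\dots,j_k}$ by $e_{j_1}\cdots e_{j_k}$. This operation preserves $\Omega$, and it replaces $y_j$ by $e_jy_j$ in $F_{\omega,l,q}$.

Decompose $F_{\omega,l,q}$ orthogonally according to the set $S_0$ of coordinates with odd Legendre degree. The operation multiplies the component $S_0$ by $\prod_{j\in S_0}e_j$. Averaging over $\mathbf e$ therefore removes all cross terms from $\mathbb E[F_{\omega,l,q}\mid\mathcal S_I]^2$. Applying Lemma 3.3(ii) to each component gives
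$$\mathbb E_\omega\,\mathbb E\big[\mathbb E[F_{\omega,l,q}\mid\mathcal S_I]^2\big]\le C\lambda^k\,\mathbb E_\omega\|f_{\omega,l}^q\|^2 .\tag{B.5}$$

Give the estimator, in addition, the input coordinates outside $I$. Let $P_\omega$ be the law of one such sample. The law of everything except $v$ is independent of $\omega$.

Let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathsf T$. Then, for $q<Q$,
$$f_{\omega,l}^q-f_{\omega',l}^q=F_{\omega,l,q}-F_{\omega',l,q}.$$
Apply Lemma A.2 conditionally on $\mathcal S_I$ and the output position $\theta_0$. Since the $\phi_l$ have disjoint supports, (B.5) yields
$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega'})&\le C\lambda^k\sum_{q=1}^{Q-1}\sum_{l\le J'}\Big(\int(h\phi_l)^{2q}\Big)\mathbb E_\omega\|f_{\omega,l}^q\|^2+CA_0^{2Q}\\&=C\lambda^k\sum_{q=1}^{Q-1}\mathbb E\big[G_\omega(x)(\theta_0)^{2q}\big]+CA_0^{2Q}\ \le\ C\lambda^k\mathcal E .\end{aligned}$$
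The last step uses $|G_\omega(x)(\theta_0)|\le1$.

By the chain rule, convexity of the divergence and (B.4), the mutual information satisfies
$$\mathrm I(\omega;\text{data})\le\mathrm H(\mathsf T)+\mathrm I(\omega;\text{data}\mid\mathsf T)\le CN\frac{\log J}J+Cn\lambda^k\mathcal E .$$
This is at most $N/32$ when $J$ is large and
$$n\lambda^k\mathcal E\le cN.\tag{B.6}$$

**Step 4: Fano's inequality.** Given an estimator, let $\hat\omega$ be the signs of its coefficients along the orthogonal functions $y_{j_1}\cdots y_{j_k}\phi_l$. Each wrong sign contributes at least $3^{-k}h^2$ to the squared error.

A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Under (B.6), Fano's inequality in the form [DW] gives
$$\mathbb P\big(\hat\omega\text{ has at most }N/4\text{ wrong signs}\big)\le\frac{N/32+\log2}{N/8-\log2}\le\frac12$$
for large $J$. Hence (B.6) implies $\mathcal R_{n,m}\ge c\mathcal E$.

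**Step 5: choice of $J$.** Since $\lambda\le CmJ^{-2b}$, condition (B.6) holds if
$$nm^k\mathcal E\le cJ'J^{k(2b+1)}=c\,\mathcal E^{-\alpha}.$$
Here $\alpha$ is the first ratio in (2.2) if $J'=1$, and the second if $J'=J$. The smallest admissible $J$ gives $\mathcal E\asymp(nm^k)^{-1/(1+\alpha)}$. Therefore
$$\mathcal R_{n,m}\ge c_k(nm^k)^{-\beta_k}\qquad\text{for all }k,n,m\ge1 .$$

For the term $k=0$, use $\lambda\le1$ and $J'=1$ in (B.6). This gives
$$\mathcal R_{n,m}\ge c_k\,n^{-(2sk+1)/(2sk+1+k)},$$
and the exponent tends to $2s/(2s+1)$ as $k\to\infty$.

Finally, consider the constant operators $h\sum_{l\le N}\omega_l\xi_l\in\mathcal H$, now with $h=MN^{-t-1/2}$ and $N=\lceil n^{1/(2t+1)}\rceil$. Changing one sign gives divergence $2nh^2/\sigma^2\le C$. Assouad's lemma [Ts, Theorem 2.12] yields $\mathcal R_{n,m}\ge cn^{-2t/(2t+1)}$.

Together, these two bounds give $\mathcal R_{n,m}\ge c_\tau n^{-\beta_0-\tau}$. Inequality (B.1) completes the proof. ∎

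### B.3 Proof of Theorem 2.3

By Lemma 3.1 with $\zeta=1$, there is $q_1>0$ such that, for $|\nu|\le m$,
$$\mathbb E[\widehat L_\nu^{\,2}\mid x]\le\prod_j(9e^4C_0j^{2b})^{\nu_j}\le\bar w_\nu^{\,2q_1}.$$
Take $N=\min\{2^m,n^{1/(4q_1+12)}\}$. If $\bar w_\nu\le N$, then $|\nu|\le m$, so (3.4) is well defined. The number of such $\nu$ is at most $N^2\sum_\nu\bar w_\nu^{-2}=2N^2$.

For any design,
$$\mathbb E\hat a_\nu=\int L_\nu\,d\gamma,\qquad\mathbb E\hat c_{\nu,l}=\int L_\nu\langle G_0,\xi_l\rangle\,d\gamma,$$
and both statistics have variance at most $CN^{2q_1}/n$. Their coefficients in (3.4) are bounded uniformly over $\mathcal H$. Hence
$$\mathbb E\sup_{G\in\mathcal H}|\hat I(G)-\mathbb E\hat I(G)|\le CN^{q_1+3}n^{-1/2}\le Cn^{-1/4}.$$

The function $F_G$ extends holomorphically to $O$ as $\sum_l\langle G,\xi_l\rangle^2$, with bound $M^2$. So Lemma 3.2(iv) applies both to $G$ and to $F_G\xi_1/M$. Their Legendre series converge uniformly, and by continuity they represent these functions at every point of $K$.

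Truncation to $\bar w_\nu\le N$ causes a uniform error of at most $CN^{-q_0}$. Truncation of the output to $l\le N$ causes an error of at most $MN^{-t}$. With $I(G)=\|G-G_0\|^2_{L^2(\gamma)}-\|G_0\|^2_{L^2(\gamma)}$, we conclude that
$$\mathbb E\sup_{G\in\mathcal H}|\hat I(G)-I(G)|\le C\big(n^{-1/4}+N^{-q_0}+N^{-t}\big)\le C(n^{-c}+e^{-cm}).$$
The theorem follows from $I(\hat G)\le\inf_{\mathbf G}I+2\sup_{\mathcal H}|\hat I-I|+1/n$. ∎

### B.4 Proof of Theorem 2.4

Let $Q=\lceil4/\beta\rceil$ and $p=\lfloor c_1\log n\rfloor$. Consider the sphere of real polynomials $P(y_1)$ of degree at most $pQ$ with $\|P\|=1$. The map
$$P\mapsto\big(\mathbb E[P(y_1)^qy_1^j]\big)_{q<Q\text{ odd},\ 0\le j<p}$$
is continuous and odd, and has at most $pQ$ components. By the Borsuk–Ulam theorem, it vanishes at some $P$.

On $O$ we have $|y_1|\le1+\rho/R$. Expanding in Legendre polynomials gives $|P|\le C^{pQ}$ there. This is at most $n^{\beta/4}$ if $c_1$ is small. For large $n$, the operators
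$$G_\pm=\pm n^{-\beta/2}P(y_1)\,\xi_1$$
therefore belong to $\mathcal H$ and are bounded by $A_0=n^{-\beta/4}$.

Reveal all input coordinates except $y_1$. The even powers of $G_+$ and $G_-$ agree. The odd powers below $Q$ are orthogonal to all polynomials of degree less than $p$. By Lemmas A.2 and 3.3(i), the divergence for one sample is at most
$$C\Big(\frac{\lambda_1^p}{p!}+A_0^{2Q}\Big)\le C\Big(\Big(\frac{Cm}p\Big)^p+n^{-2}\Big).$$
If $m\le c\log n$ with $c$ small enough, this is $O(n^{-2})$. The total variation distance between the laws of the $n$ samples then tends to zero. Since $\|G_+-G_-\|_{L^2(\gamma_0)}=2n^{-\beta/2}$, Le Cam's two-point inequality gives $\mathcal R_{n,m}\ge n^{-\beta}/4$ for large $n$. ∎

### B.5 Proof of Proposition 2.5

In each case we take $G_-=-G_+$. We arrange that $G_+(x)$ equals a fixed multiple of $\xi_1$ times a uniform random sign that is independent of the input readings and positions. The two laws of the data then coincide.

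**(i)** Let $p=m+1$ and $\vartheta=\min\{R,\delta\}$. Let $x$ be the constant function $\vartheta\cos(\pi\iota/p)$, with $\iota$ uniform on $\{0,\dots,2p-1\}$. Let each reading take the values $\pm\vartheta$ with conditional mean $x$.

The probability of any pattern of readings is a polynomial of degree at most $m$ in $x$. Moreover,
$$\sum_{\iota=0}^{2p-1}(-1)^\iota\cos^j(\pi\iota/p)=0\qquad(0\le j<p).$$
So the readings are independent of $(-1)^\iota$.

With the Chebyshev polynomial $T_p$, put $G_+(z)=h\,T_p(\langle z,\xi_1\rangle/\vartheta)\,\xi_1$. This lies in $\mathcal H$ for $h=e^{-Cp}$, and $G_+(x)=h(-1)^\iota\xi_1$.

**(ii)** Let $J'$ be the smallest $d$-th power exceeding $m$. Take $x=h\sum_{l\le m+1}\omega_l\phi_l$ with independent uniform signs and $h=cJ'^{-b-1/2}$. By (B.2), $\|x\|_{\mathsf H^b}\le R$, so $x\in K$. Put
$$G_+(z)=M\prod_{l\le m+1}\frac{\langle z,\phi_l\rangle}{C'}\;\xi_1,\qquad C'=\sup_{z\in O}\|z\|_{L^2}.$$
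Any $m$ sensors miss the support of some $\phi_l$. Hence $\prod_l\omega_l$ is independent of the readings and positions. Also $\|G_+(x)\|_{\mathcal Y}=M(h/C')^{m+1}\ge e^{-Cm\log(2m)}$.

**(iii)** Consider the polytope of all $\mathbf y\in[-1,1]^{2m}$ for which $x(\mathbf y)$ vanishes at the $m$ given positions. An extreme point has at least $m$ coordinates equal to $\pm1$. The corresponding input $x_*$ satisfies
$$\|x_*\|_{\mathcal X}^2\ge R^2m(2m)^{-2r}=cm^{-2s}.$$
Let $\gamma$ be uniform on $\{\pm x_*\}$, so that all readings vanish. Take $G_+(z)=c\,\langle z,x_*\rangle_{\mathcal X}\|x_*\|_{\mathcal X}^{-1}\,\xi_1$. Since $O$ is bounded, $G_+\in\mathcal H$ for a small constant $c$. ∎
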